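# When Is One-Bit Quantization of a Fading Channel Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary Rayleigh-fading channel whose output is quantized sample by sample. The fading is not revealed to the receiver, but each quantizer may depend on the earlier quantizer outputs. For quantizers of bounded complexity, such as those built from a fixed number of threshold or radial comparators, we show that the unquantized capacity per unit-energy is attained if, and only if, the spectral distribution of the fading is singular. In that case one bit per sample suffices. In particular, fading with Clarke's spectrum incurs a loss, although it is perfectly predictable from its past. We bound the loss from above and below by the same functional of the spectrum. For Clarke's spectrum it is exponentially small in the reciprocal Doppler spread. For quantizers with a bounded number of arbitrary Borel cells, we prove the converse when the fading is regular or the inputs have bounded dynamic range.

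## I. Introduction

We ask for which fading laws a coarse analog-to-digital converter increases the least energy needed to convey a bit. Without quantization, the capacity per unit-energy of the Rayleigh-fading channel depends neither on the memory of the fading nor on what the receiver knows about it [1], [2].

With a one-bit quantizer, channel knowledge matters. Koch and Lapidoth [3], [4] showed that nothing is lost if the threshold can be matched to the current fading level, and that a loss is unavoidable if the fading is unknown and memoryless. Most channels lie between these extremes. The fading is unknown but has memory, so the receiver can try to learn the right threshold from its own past bits, as an automatic gain control does. Correlated fading was studied by Mezghani and Nossek [5] for fixed sign quantizers under a peak constraint. Here we impose no peak constraint, let the quantizer adapt, and allow every stationary Rayleigh-fading law.

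A natural guess is that the loss disappears whenever the fading is *nonregular*, i.e., determined by its past. This distinction governs the high-SNR capacity [6]. Moreover, training is nearly free: pilots can be strong enough to drown the noise and still be negligible next to the pulse that follows them.

The guess is wrong. For quantizers of bounded complexity, the loss disappears exactly when the spectrum has no absolutely continuous part. The reason is a quantized counterpart of the Szegő–Kolmogorov theorem: a stationary Gaussian process can be predicted arbitrarily well through such quantizers if, and only if, its spectrum is singular.

The main difficulty is the converse. Rate-distortion and counting arguments, such as those used for oversampled conversion [7], concern the accuracy of many samples together. Our transmitter may put almost all its energy into one symbol, and the receiver may devote an arbitrarily long past to predicting that symbol's fading. We therefore need a bound that holds at every single instant.

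Section II sets up the problem and Section III states the results. Section IV treats arbitrary Borel cells. The proofs occupy Sections V and VI.

## II. Channel Model and Capacity per Unit-Energy

The input $x_k\in\mathbb C$ produces
$$\tilde Y_k=H_kx_k+Z_k,\qquad Y_k=q_k(\tilde Y_k).$$
The noise $\{Z_k\}$ is i.i.d. $\mathcal{CN}(0,\sigma^2)$. The fading $\{H_k\}$ is an independent, stationary, circularly-symmetric Gaussian process of unit variance. Its spectral distribution on $[-\frac12,\frac12]$ is $F$, and $f=F'$. We call $F$ *singular* if $f=0$ almost everywhere. We call the fading *regular* if $\int\log f>-\infty$. There is no feedback to the transmitter.

Each quantizer $q_k$ is a Borel map with finite range. The quantizers are *adaptive*: $q_k$ may be any function of $Y^{k-1}=(Y_1,\dots,Y_{k-1})$.

For an integer $b\ge1$, a quantizer has *complexity at most $b$* if it is locally constant outside a closed set $\Gamma$, its *boundary*, that satisfies
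$$\operatorname{area}\{z\in Q:\operatorname{dist}(z,\Gamma)\le\eta s\}\le 8b\,\eta s^2 \tag{1}$$
for every square $Q$ of side $s$ and every $\eta>0$. Rotations and dilations preserve this property.

Any function of $b$ comparators, each testing membership in a convex set, has complexity at most $b$. Indeed, a convex curve has length at most $4s$ inside $Q$, and (1) follows by integrating over the level curves of the signed distance. Thus half-plane and radial quantizers have $b=1$, and thresholding the real and imaginary parts separately has $b=2$.

Let $C_b(\mathsf P)=\liminf_n\frac1n\sup I(X^n;Y^n)$, where the supremum is over inputs with $\mathsf E\|X^n\|^2\le n\mathsf P$ and over adaptive quantizers of complexity at most $b$. The capacity per unit-energy is $\dot C_b(0)=\sup_{\mathsf P>0}C_b(\mathsf P)/\mathsf P$. If $P_{\mathbf x}$ denotes the law of $Y^n$ under the input $\mathbf x$, then Verdú's argument [8] gives
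$$\dot C_b(0)=\sup_{n,\ \mathbf x\ne\mathbf 0,\ \{q_k\}}\frac{D(P_{\mathbf x}\|P_{\mathbf 0})}{\|\mathbf x\|^2}. \tag{2}$$

For "$\le$", use $I(X^n;Y^n)\le\mathsf E\,D(P_{X^n}\|P_{\mathbf 0})$. For "$\ge$", send independent blocks equal to $\mathbf x$ with probability $p$ and to $\mathbf 0$ otherwise, and restart the quantizer in each block. By independence and stationarity, the information per block is at least that of a single block. This is at least $pD(P_{\mathbf x}\|pP_{\mathbf x}+(1-p)P_{\mathbf 0})$, and we let $p\downarrow0$.

When $F$ is continuous, the fading blocks are ergodic and these rates are achievable by random coding. When $F$ has jumps, we understand capacity in the mutual-information sense above. By data processing, the *loss*
$$\Delta_b=1-\sigma^2\dot C_b(0)$$
is nonnegative.

## III. Main Results

**Theorem 1.** *Fix $b\ge1$ and allow all adaptive quantizers of complexity at most $b$.*

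1. *If $F$ is singular, then $\dot C_b(0)=1/\sigma^2$. One-bit half-plane and radial quantizers suffice.*
2. *If $F$ is not singular, then $\dot C_b(0)<1/\sigma^2$. This remains true if the fading is revealed to the decoder but not to the quantizer.*

To quantify the loss, define
$$R(u)=\int_{-1/2}^{1/2}\log\Bigl(1+\frac{f(\lambda)}{u}\Bigr)d\lambda,\qquad u>0.$$
This is the information rate between the fading and its observation in white noise of variance $u$. It also measures the penalty for a peak constraint on the unquantized channel [9].

If $F$ is not singular, then $R$ decreases continuously from $\infty$ to $0$, and we denote its inverse by $v(\cdot)$. If $F$ is singular, we put $v\equiv0$. Jensen's inequality and the bound $R(ue^{-s})\le R(u)+s$ give
$$v(r)\le\frac1{e^r-1},\qquad v(r+s)\le e^{-s}v(r),\qquad r,s>0. \tag{3}$$

Throughout, $\beta=\log(2b)$. The letters $\gamma$ and $\kappa$ denote positive universal constants, which may change from line to line.

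**Theorem 2.** *If $F$ is not singular, then for every $b\ge1$,*
$$\sqrt{v(\kappa\beta)}\ \le\ \Delta_b\ \le\ \kappa\sqrt{v(\gamma\beta)}\,\log\Bigl(e+\frac1{v(\gamma\beta)}\Bigr).$$

For a flat spectrum on a band of width $\mathsf B\le1$, we have $v(r)=\mathsf B^{-1}(e^{r/\mathsf B}-1)^{-1}$. For Clarke's spectrum on the same band, $v(r)$ lies between $2/\pi$ times this value and the value itself, by $f\ge2/(\pi\mathsf B)$ and Jensen's inequality. In both cases,
$$(2b)^{-\kappa/\mathsf B}\le\Delta_b\le\kappa\,(2b)^{-\gamma/\mathsf B}.$$
The loss is therefore positive, but it decays exponentially as the fading slows.

The underlying prediction result has no channel noise in it. Let $\mathcal E_b$ be the infimum of the mean-squared error in estimating $H_n$ from $q_1(H_1),\dots,q_{n-1}(H_{n-1})$. The infimum is over all $n$, all adaptive quantizers of complexity at most $b$, and all estimators.

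**Theorem 3.** *For every $F$ and every $b\ge1$,*
$$v(\kappa\beta)\le\mathcal E_b\le b\,v(\gamma\beta).$$
*In particular, $\mathcal E_b=0$ if, and only if, $F$ is singular.*

*Proof of Theorems 1–3:* See Section V.

## IV. Quantizers with Arbitrary Borel Cells

Condition (1) excludes quantizers that, for example, report an arbitrarily remote binary digit of their input. In two important cases the converse does not need it.

**Theorem 4.** *Allow all adaptive Borel quantizers with at most $L$ values, where $L$ is fixed. Then $I(X^n;Y^n)/\mathsf E\|X^n\|^2$ is bounded by a constant strictly smaller than $1/\sigma^2$ in each of the following cases.*

1. *The fading is regular.*
2. *$F$ is not singular, and the energies of the nonzero symbols in each input sequence are within a fixed ratio $\mathsf M$ of each other, as in on-off keying.*

*Proof:* See Section VI.

We leave one case open: arbitrary Borel cells combined with unbounded dynamic range, for fading that is neither regular nor singular. Its finite-field analogue is delicate. In characteristic two, a Reed–Solomon symbol can be recovered from one bit of each other symbol [10]. Over prime fields, this was only recently ruled out for long codes of every constant rate [11].

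## V. Proofs of Theorems 1–3

By scaling the input, we assume from now on that $\sigma=1$.

### A. Preliminaries

For positive $\mathbf w=(w_1,w_2,\dots)$, let $V_j=H_j+\sqrt{w_j}N_j$, where $\{N_j\}$ is independent i.i.d. $\mathcal{CN}(0,1)$ noise. The error in predicting $H_k$ from $V^{k-1}$ is
$$\epsilon_k(\mathbf w)=\min_{\mathbf a}\Bigl\{\mathsf E\Bigl|H_k-\sum_{j<k}a_jH_j\Bigr|^2+\sum_{j<k}|a_j|^2w_j\Bigr\}\in(0,1].$$
It is nondecreasing and concave in $\mathbf w$, and $\epsilon_k(t\mathbf w)\le t\epsilon_k(\mathbf w)$ for $t\ge1$.

Put $\iota_k(\mathbf w)=\log(1+\epsilon_k(\mathbf w)/w_k)$. By the chain rule,
$$\sum_{k\le n}\iota_k(\mathbf w)=I(H^n;V^n), \tag{4}$$
which is nonincreasing in each $w_j$. The Szegő–Kolmogorov theorem [12] says that the prediction error of a stationary process is $\exp\int\log$ of the density of the absolutely continuous part of its spectrum. Applied to $\{V_j\}$, it gives
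$$\iota_k(u,\dots,u)\downarrow R(u),\qquad k\to\infty. \tag{5}$$
Replacing each $w_j$ by $\max\{w_j,u\}$ in (4), and then using the monotonicity of $\epsilon_k$ and (5), yields
$$\sum_{k\le n}\iota_k(\mathbf w)\ge R(u)\cdot\#\{k\le n:w_k\le u\}. \tag{6}$$

We also need a bound on the mass near a boundary. If $\Gamma$ satisfies (1) and $G$ has a $C^1$ density $p$ on $\mathbb C$, then for all $s,\eta>0$,
$$\Pr(\operatorname{dist}(G,\Gamma)\le\eta s)\le\kappa\sqrt{b\eta}\,\Bigl(1+s\int|\nabla p|\Bigr). \tag{7}$$
To see this, tile the plane by squares $Q$ of side $s$. On each, apply Cauchy–Schwarz, (1), and the planar Sobolev inequality $\|p\|_{L^2(Q)}\le\kappa\int_Q(|\nabla p|+p/s)$. Then sum over the squares.

### B. Direct Part

The receiver tracks the fading by quantizing innovations, as in [13], with random thresholds that give unbiased estimates, as in [14]. The last symbol is a large pulse detected radially, as in [3]. We use Borell's lemma [15] in the following form: if $X$ is a log-concave random vector with $\mathsf E|X|^2\le s^2$ and $s>0$, then
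$$\Pr(|X|\ge ts)\le\kappa e^{-\gamma t},\qquad t>0. \tag{8}$$

*Tracking.* Send the constant pilot $\xi_0>0$, and put $G_k=H_k+Z_k/\xi_0$ and $\tau=\xi_0^{-2}$. For Theorem 3, take $G_k=H_k$ and $\tau=0$.

Let $\mathcal F_k$ be generated by the quantizer outputs and the receiver's random choices up to time $k$. Let $\hat G_k$ and $s_k^2$ be the mean and variance of $G_k$ given $\mathcal F_{k-1}$, and put $d_k=\mathsf Es_k^2$. Note that $\hat G_k=\mathsf E[H_k|\mathcal F_{k-1}]$.

At time $k$, for $i=1,\dots,b$, independently draw $U_i$ uniformly from $\{\pm1,\pm\mathrm i\}$ and $T_i>0$ with density $(1+t)^{-2}$. The $i$-th comparator produces
$$Y_{k,i}=\mathbf 1\{\operatorname{Re}(\bar U_i(G_k-\hat G_k))>s_kT_i\}.$$
Given $\mathcal F_{k-1}$, the law of $(H^k,G^k)$ is a Gaussian law restricted to an intersection of half-spaces. It is therefore log-concave, and so are its marginals.

Define
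$$V'_k=\hat G_k+\frac{4s_k}{b}\sum_{i=1}^bU_i(1+T_i)^2Y_{k,i}.$$
Condition on $\mathcal F_{k-1}$ and on the processes $H$ and $G$. Integrating over $(U_i,T_i)$ shows that $V'_k$ has mean $G_k$ and variance at most
$$\frac{8s_k^2}{3b}\Bigl(1+\frac{|G_k-\hat G_k|}{s_k}\Bigr)^3.$$
(If $s_k=0$, then $V_k'=G_k$.) Hence the errors $V'_k-G_k$ are orthogonal to each other and to $H$ and $G$. By (8), their variances are at most $\kappa_0d_k/b$ for a universal $\kappa_0\ge1$. Predicting $H_k$ linearly from $V'_1,\dots,V'_{k-1}$ thus shows that
$$d_k\le\tau+\epsilon_k(\mathbf w),\qquad w_j=\tau+\kappa_0d_j/b.$$

Let $d=\inf_kd_k$, and suppose that $d>2b\tau$. Then $\epsilon_k(\mathbf w)\ge d_k/2$ and $d/b\le w_k\le2\kappa_0d_k/b$. By (4) and (5),
$$\gamma\beta\le\log\Bigl(1+\frac b{4\kappa_0}\Bigr)\le\frac1n\sum_{k\le n}\iota_k(\mathbf w)\le\frac1n\sum_{k\le n}\iota_k\Bigl(\frac db,\dots,\frac db\Bigr)\longrightarrow R\Bigl(\frac db\Bigr).$$
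This is impossible for singular $F$, and otherwise it gives $d\le b\,v(\gamma\beta)$. In all cases,
$$\inf_kd_k\le b\max\{2\tau,v(\gamma\beta)\}. \tag{9}$$
Taking $\tau=0$ and fixing a favorable realization of the random choices proves the upper bound in Theorem 3.

*The pulse.* Fix $u>v(\gamma\beta)$. By (9), we can choose $\xi_0$ and $n$ with $d_n\le bu$. Send $n-1$ pilots followed by $x_n=\xi>0$. For a parameter $t>0$, compare $|\tilde Y_n|/\xi$ with the $b$ thresholds
$$|\hat G_n|-ts_n+2(i-1)ts_n/b,\qquad i=1,\dots,b.$$
Let $\Theta_\xi$ be the positive part of the largest threshold exceeded, or zero if none is exceeded.

Under the zero input, the observed cell has probability at most $\exp(-\xi^2\Theta_\xi^2)$. Keeping only the last term of the chain rule, and averaging over the random choices, we obtain
$$\mathsf E\,D(P_{\mathbf x}\|P_{\mathbf 0})\ge\xi^2\,\mathsf E\Theta_\xi^2-\log(b+1).$$

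By (8), the event $\mathcal G=\{|H_n-\hat G_n|<ts_n\}$ fails with probability at most $\kappa e^{-\gamma t}$. On $\mathcal G$, some threshold lies in $[\,|H_n|-2ts_n/b,\ |H_n|\,)$. Let $\xi\to\infty$, so that the pilot energy becomes negligible. Then (2), Fatou's lemma, and Cauchy–Schwarz give
$$\dot C_b(0)\ge\mathsf E\bigl[(|H_n|-2ts_n/b)_+^2\mathbf 1_{\mathcal G}\bigr]\ge1-\sqrt{2\Pr(\mathcal G^c)}-4t\sqrt u.$$
Choosing $t=\gamma^{-1}\log(e+1/u)$ yields $\Delta_b\le\kappa\sqrt u\log(e+1/u)$. Letting $u\downarrow v(\gamma\beta)$ proves Part 1) of Theorem 1 and the upper bound in Theorem 2.

### C. The Distance to the Boundary

The converses rest on the fact that no adaptive rule can reliably place its boundary close to the next sample.

**Proposition 1.** *Suppose $F$ is not singular. Let $G_k=H_k+\zeta_k$, where the $\zeta_k$ are circularly-symmetric Gaussians of arbitrary variances (possibly zero), independent of each other and of the fading. Apply to $\{G_k\}$ adaptive quantizers of complexity at most $b$ with boundaries $\Gamma_k$, and put $m_k=\operatorname{dist}(G_k,\Gamma_k)$. Then, for every $n$,*
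$$\Pr\bigl(m_n^2\ge v(\kappa\beta)/4\bigr)\ge\tfrac12.$$

*Proof:* We introduce a genie that reveals each sample just accurately enough to determine the quantizer output. Steps 1–3 show that the genie rarely has to reveal much. Steps 4 and 5 compare it with a Gaussian observer whose information increments are i.i.d. For that observer, a time-averaged bound implies a bound at every instant.

*Step 1: The genie.* Let $A_{k,j}$ be i.i.d., independent of everything else, with density $\varphi(z)=\frac5\pi(1-|z|^2)_+^4$. At time $k$ the genie reveals
$$O_{k,j}=G_k+2^{-j}A_{k,j},\qquad j=0,1,\dots,J_k,$$
where $J_k$ is the first $j$ with $\operatorname{dist}(O_{k,j},\Gamma_k)>2^{1-j}$. Put $W_k=4^{-J_k}$ and $\bar m_k=\min\{1,m_k\}$.

Since $\Gamma_k$ ranges over finitely many null sets, $m_k>0$ almost surely. The stopping condition holds if $m_k>3\cdot2^{-j}$, and it implies $m_k>2^{-j}$. Therefore
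$$\bar m_k^2/36\le W_k\le\bar m_k^2,\qquad\text{and}\qquad m_k^2\le36W_k\ \text{ if }W_k<1. \tag{10}$$
The quantizers do not use the genie's data, so every $\Gamma_k$ is a function of $G^{k-1}$ alone.

Let $S$ be everything revealed before time $n$. The closed disc of radius $2^{-J_k}$ about $O_{k,J_k}$ contains $G_k$ and misses $\Gamma_k$. By induction on $k$, all sequences whose entries lie in these discs produce the same quantizers and outputs. Thus $S$ determines $\Gamma_n$, and the stopping rules impose no further constraint on $G^n$. The conditional density of $G^n$ given $S$ is therefore
$$p(\mathbf g)\propto e^{-\mathbf g^\dagger\mathsf K^{-1}\mathbf g}\prod_{k<n}\prod_{j\le J_k}\varphi\bigl(2^j(O_{k,j}-g_k)\bigr). \tag{11}$$
Here $\mathsf K$ is the covariance matrix of $G^n$, which is invertible because $F$ is not singular.

*Step 2: A direction in which $p$ is smooth.* For deterministic $\mathbf w$, consider the Gaussian model of Section V-A. Let $E=(H_n-\mathsf E[H_n|V^{n-1}])/\sqrt{\epsilon_n}$ and $h_k(\mathbf w)=\mathsf E[H_k\bar E]$. Then
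$$h_n=\sqrt{\epsilon_n},\qquad\mathbf h^\dagger\mathsf K^{-1}\mathbf h\le1,\qquad\sum_{k<n}\frac{|h_k|^2}{w_k}\le1. \tag{12}$$
Both inequalities are instances of Bessel's inequality. The first uses $h_k=\mathsf E[G_k\bar E]$. The second uses $h_k=-\sqrt{w_k}\,\mathsf E[N_k\bar E]$, which holds because $E$ is orthogonal to $V_k$.

For $k<n$, conditioning on $V_k$ last gives
$$\sqrt{\epsilon_n}\,h_k=\operatorname{Cov}(H_k,H_n|V^{n-1})=\frac{\alpha w_k}{\alpha'+w_k},$$
where $\alpha\in\mathbb C$ and $\alpha'\ge0$ do not depend on $w_k$. Hence changing $w_k$ by a factor of at most $36$ changes $|h_k|^2$ by at most a universal factor.

From now on, evaluate $\mathbf h$, $\epsilon_k$, and $\iota_k$ at $\mathbf W=(W_1,W_2,\dots)$ unless another argument is shown. Then $\mathbf h$ and $\epsilon_n$ are functions of $S$. As in the Bayesian Cramér–Rao method [16], we bound the Fisher information of (11).

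The Hessian of $-\log\varphi(z)$ has norm at most $\chi(z)=16(1-|z|^2)^{-2}$, and $\mathsf E\chi(A_{k,j})<\infty$. Put $\Xi_k=\sum_{j\le J_k}4^j\chi(A_{k,j})$. Let $\partial$ denote differentiation along $\mathbf h$ or along $\mathrm i\mathbf h$.

The density $p$ is $C^2$, decays rapidly, and has vanishing first and second derivatives wherever it vanishes. Hence $\int_{p>0}\partial^2p=0$, and by (12),
$$\int\frac{(\partial p)^2}{p}=-\int p\,\partial^2\log p\le\mathcal I,\qquad\mathcal I=2+\sum_{k<n}|h_k|^2\,\mathsf E[\Xi_k|S].$$
Consequently $\int|\partial p|\le\sqrt{\mathcal I}$. Integrating out $g_1,\dots,g_{n-1}$ shows that the conditional density $p_n$ of $G_n$ satisfies $\sqrt{\epsilon_n}\int|\nabla p_n|\le2\sqrt{\mathcal I}$.

If $\iota_n>t\ge1$, then $W_n<2e^{-t}\epsilon_n<1$, so (10) gives $m_n\le9e^{-t/2}\sqrt{\epsilon_n}$. Applying (7) with $s=\sqrt{\epsilon_n}$, and using $\mathcal I\ge2$, we obtain
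$$\Pr(\iota_n>t\,|\,S)\le\kappa\sqrt b\,e^{-t/4}\,\mathcal I. \tag{13}$$
After enlarging $\kappa$, this holds for all real $t$.

*Step 3: Averaging with weights.* Call a bounded positive function $\Psi(w_1,\dots,w_{n-1})$ *moderate* if multiplying any one argument by $\rho\ge1$ changes $\log\Psi$ by at most $4\log\rho$. We claim that every moderate $\Psi$, evaluated at $\mathbf W$, satisfies
$$\mathsf E[\Psi\mathbf 1\{\iota_n>t\}]\le\kappa\sqrt b\,e^{-t/4}\,\mathsf E\Psi. \tag{14}$$

Fix $k<n$, and condition on $G^n$ and on all $A_{l,j}$ with $l\ne k$. This fixes $\bar m_k$ and every $W_l$ with $l<n$, $l\ne k$. By (10) and Step 2, the possible values of $\Psi|h_k|^2$ are then within a universal factor of each other.

Again by (10), $\Xi_k$ is at most the sum of $4^j\chi(A_{k,j})$ over all $j$ with $4^j\le36/\bar m_k^2$. Its conditional mean is therefore at most $\kappa/\bar m_k^2\le\kappa/W_k$. It follows that
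$$\mathsf E\bigl[\Psi|h_k|^2\Xi_k\bigr]\le\kappa\,\mathsf E\bigl[\Psi|h_k|^2/W_k\bigr].$$
Summing over $k$ and using (12) gives $\mathsf E[\Psi\mathcal I]\le\kappa\,\mathsf E\Psi$. Since $\Psi$ is a function of $S$, the claim follows from (13).

*Step 4: Domination by an i.i.d. sequence.* Let $B_k$ be i.i.d., independent of everything else, with density $e^{-2|x-1|}$. Put $T_k=\iota_k+B_k$. Conditioning on $T^{n-1}=t^{n-1}$ reweights the law of $\mathbf W$ by
$$\Psi(\mathbf w)=\exp\Bigl(-2\sum_{k<n}|t_k-1-\iota_k(\mathbf w)|\Bigr).$$

This weight is moderate. Indeed, multiplying $w_j$ by $\rho\ge1$ leaves the earlier $\iota_k$ unchanged, lowers $\iota_j$ by at most $\log\rho$, and does not lower the later ones. By (4), the sum $\sum_{k<n}\iota_k$ does not increase. The absolute changes therefore total at most $2\log\rho$.

By (14) and $\mathsf Ee^{B_n/4}<\infty$, there is a constant $t_0\in[0,\kappa\beta]$ such that, for all $n$ and $t$,
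$$\Pr(T_n>t\,|\,T^{n-1})\le e^{-(t-t_0)/4}.$$
The left-hand side is continuous in $t$, so evaluating it at $t=T_n$ produces i.i.d. uniform variables $Q_n$. The variables $\theta_n=t_0+4\log(1/Q_n)$ are then i.i.d. and nonnegative, with
$$T_n\le\theta_n,\qquad\mathsf E\theta_n=t_0+4.$$

*Step 5: Comparison.* Define recursively
$$\tilde W_k=e^{-T_k}\epsilon_k(\tilde{\mathbf W}),\qquad W^*_k=e^{-\theta_k}\epsilon_k(\mathbf W^*).$$
These definitions make sense because $\epsilon_k$ depends only on the first $k-1$ entries of its argument. Monotonicity of $\epsilon_k$ gives $W_k^*\le\tilde W_k$.

We also have $\mathsf E[\tilde W_k|\mathbf W]\le W_k$. This follows by induction from $\mathsf Ee^{-B_k}=4/(3e)<1$ and the concavity and monotonicity of $\epsilon_k$:
$$\mathsf E[\tilde W_k|\mathbf W]\le e^{-\iota_k}\epsilon_k(\mathbf W)=\frac{W_k\epsilon_k}{W_k+\epsilon_k}\le W_k.$$
Markov's inequality now yields
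$$\Pr(W_n^*>4W_n)\le\tfrac14. \tag{15}$$

Next, $\pi_n=\Pr(W^*_n\le u)$ is nondecreasing in $n$, by the backward coupling of Loynes [17]. Start the recursion one step earlier, with an additional independent $\theta_0$. By induction, the extra observation can only lower each later term. By stationarity, the new term at time $n$ has the law of $W^*_{n+1}$.

Finally, $\iota_k(\mathbf W^*)=\log(1+e^{\theta_k})\le\theta_k+1$. Taking expectations in (6) gives $R(u)\sum_{k\le N}\pi_k\le N(t_0+5)$ for every $N$. Since $\pi_k$ is nondecreasing, letting $N\to\infty$ shows that
$$\pi_n\le\frac{t_0+5}{R(u)}\qquad\text{for every }n.$$

Take $u=v(\kappa\beta)$ with $\kappa\beta\ge4(t_0+5)$, so that $\pi_n\le\frac14$. By (10) and (15), with probability at least $\frac12$ we have $m_n^2\ge W_n\ge W_n^*/4>u/4$. ∎

### D. Converse

For Theorem 3, take $\zeta_k=0$, and let $\Gamma_n$ be the single point given by the estimate of $H_n$. Proposition 1 gives $\mathcal E_b\ge v(\kappa\beta)/8$. By (3), the factor $1/8$ can be absorbed into $\kappa$.

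For the capacity, we convert distance from the boundary into lost relative entropy.

**Lemma 1.** *Let $q$ have complexity at most $b$ and boundary $\Gamma$, and let $Z\sim\mathcal{CN}(0,1)$. For every $\mu\in\mathbb C$,*
$$|\mu|^2-D\bigl(P_{q(\mu+Z)}\big\|P_{q(Z)}\bigr)\ge\gamma b^{-4}|\mu|\min\{|\mu|,\,1+\operatorname{dist}(\mu,\Gamma)\}.$$

*Proof:* By rotation, assume $\mu>0$. Write $\nu_t=\mathcal{CN}(t,1)$, so that $D(\nu_\mu\|\nu_0)=\mu^2$.

Let $Q$ be an axis-parallel square that misses $\Gamma$, and let $I$ be its projection on the real axis. Then $q$ factors through the map that collapses $Q$ to a point. By data processing and the chain rule, the left-hand side is at least
$$\nu_\mu(Q)\,D\bigl(\nu_\mu(\cdot|Q)\big\|\nu_0(\cdot|Q)\bigr)=\nu_\mu(Q)\int_0^\mu4t\operatorname{Var}(p_t)\,dt. \tag{16}$$
Here $p_t$ is the density on $I$ proportional to $e^{-(y-t)^2}$, and the equality is the usual identity for exponential families. Recall that a density bounded by $M$ has variance at least $1/(12M^2)$. Put $\rho=\min\{\mu,\operatorname{dist}(\mu,\Gamma)\}$.

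Suppose $\rho\ge2$. Center $Q$ at $\mu$ and give it side $\rho$, so that $\nu_\mu(Q)\ge\gamma$. For $t\in[\mu-\rho/2,\mu]$, the interval $I$ contains $[t,t+1]$, so $p_t\le e$. Thus (16) is at least $\gamma\mu\rho$, which suffices.

Suppose $\rho<2$. By (1), the unit square centered at $\mu$ contains a point farther than $\delta=1/(16b)$ from $\Gamma$. Center $Q$ there and give it side $\delta$, so that $\nu_\mu(Q)\ge\gamma\delta^2$. For $0\le\mu-t\le\frac12\min\{\mu,1\}$, we have $p_t\le\kappa/\delta$. Thus (16) is at least $\gamma\delta^4\mu\min\{\mu,1\}$. This suffices because the minimum in the lemma is now at most $3\min\{\mu,1\}$. ∎

By lower semicontinuity of relative entropy, it is enough to bound (2) for inputs whose entries are all nonzero. Put $G_k=\tilde Y_k/x_k$, and let $m_k$ be its distance from the correspondingly rescaled boundary.

The distance from $x_kH_k$ to the original boundary is at least $|x_k|m_k-|Z_k|$. Moreover, $Z_k$ is independent of $(H^n,Y^{k-1})$, and $\mathsf E|Z_k|\le1$. Convexity, the chain rule, Lemma 1, and Jensen's inequality therefore give
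$$\begin{aligned}D(P_{\mathbf x}\|P_{\mathbf 0})&\le\mathsf E\,D\bigl(P_{Y^n|H^n,\mathbf x}\big\|P_{\mathbf 0}\bigr)\\&\le\sum_k|x_k|^2\Bigl(1-\gamma b^{-4}\,\mathsf E\bigl[|H_k|\min\{|H_k|,m_k\}\bigr]\Bigr).\end{aligned} \tag{17}$$

Let $u=v(\kappa\beta)$ be as in Proposition 1. We may take $\kappa\ge1$, so that $u\le1$ by (3). Since $\Pr(|H_k|\ge\frac12)\ge\frac34$, the events $|H_k|\ge\frac12$ and $m_k\ge\sqrt u/2$ occur together with probability at least $\frac14$. Each expectation in the last line of (17) is thus at least $\sqrt u/16$, and
$$\Delta_b\ge\gamma b^{-4}\sqrt{v(\kappa\beta)}.$$

By (3), enlarging $\kappa$ absorbs the factor $\gamma b^{-4}$. This proves the lower bound in Theorem 2. Because (17) bounds the relative entropy conditioned on the fading, the same bound holds when the decoder knows the fading. This proves Part 2) of Theorem 1. ∎

## VI. Proof of Theorem 4

As in (2), it suffices to bound $D(P_{\mathbf x}\|P_{\mathbf 0})/\|\mathbf x\|^2$. Write $D(P_{\mathbf x}\|P_{\mathbf 0})=\sum_kD_k$ by the chain rule. Then $D_k=0$ if $x_k=0$. In general, $D_k\le\mathsf E\Lambda_k$, where $\Lambda_k=-\log P_{\mathbf 0}(Y_k|Y^{k-1})$.

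Consider a cell whose probability under the zero input is $e^{-l}$. The part of it where $|z|^2\le l-t$ has area at most $\pi e^{-t}$. Given $(H^n,Y^{k-1})$, the density of $\tilde Y_k$ is at most $1/\pi$. Hence $\Pr(\Lambda_k-|\tilde Y_k|^2\ge t)\le Le^{-t}$, so that $\mathsf E(\Lambda_k-|\tilde Y_k|^2)_+\le L$ and
$$\mathsf E\Lambda_k\le|x_k|^2+1+2L-\mathsf E\bigl|\Lambda_k-|\tilde Y_k|^2\bigr|.$$

For $x_k\ne0$, put $G_k=\tilde Y_k/x_k$ and $r_k=\sqrt{\Lambda_k}/|x_k|$. Since $\bigl||G_k|^2-r_k^2\bigr|\ge(|G_k|-r_k)^2$, every $\eta>0$ satisfies
$$D_k\le|x_k|^2\Bigl(1-\eta^2\Pr\bigl(\bigl||G_k|-r_k\bigr|>\eta\bigr)\Bigr)+2L+1. \tag{18}$$
We also use the following consequence of (7): a $\mathcal{CN}(\mu,s^2)$ variable lies within $\eta$ of a given circle with probability at most $\kappa\sqrt{\eta/s}$.

### A. Part 1)

Let $s^2=\exp\int\log f>0$. Given $(H^{k-1},Z^{k-1})$, the variable $G_k$ is Gaussian with variance at least $s^2$, and $r_k$ belongs to a known list of at most $L$ numbers. For sufficiently small $\eta=\eta(s,L)$, the probability in (18) is therefore at least $\frac12$. Thus $D_k\le(1-\eta^2/4)|x_k|^2$ whenever $|x_k|^2\ge4(2L+1)/\eta^2$.

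For the remaining symbols, reveal $H^{k-1}$ and remove the $k$-th quantizer. This gives $D_k\le|x_k|^2-\log(1+s^2|x_k|^2)$, which is at most a fixed fraction, less than one, of $|x_k|^2$ on this bounded range.

### B. Part 2)

Let $\mathcal A=\{k:x_k\ne0\}$, $N=|\mathcal A|$, and $a=\min_{\mathcal A}|x_k|^2$. Then $\|\mathbf x\|^2\le\mathsf MaN$. Removing the quantizers and using (4) and (6) gives
$$D(P_{\mathbf x}\|P_{\mathbf 0})\le\|\mathbf x\|^2-I(H^n;\tilde Y^n)\le\|\mathbf x\|^2-NR(1/a).$$
Since $R(1/a)/a$ is positive and nonincreasing in $a$, this settles every bounded range of $a$.

For large $a$, add independent $\mathcal{CN}(0,\eta^2)$ noise to each $G_k$, $k\in\mathcal A$. By (5), each resulting variable has variance at least $\eta^2e^{R(\eta^2)}$ given the earlier ones. It therefore lies within $2\eta$ of a given circle with conditional probability at most $\kappa e^{-R(\eta^2)/4}$. Each added noise has modulus at most $\eta$ with probability $1-1/e$. Hence, for deterministic radii $\rho_k$ and any $\mathcal B\subseteq\mathcal A$,
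$$\Pr\bigl(\bigl||G_k|-\rho_k\bigr|\le\eta\text{ for all }k\in\mathcal B\bigr)\le\bigl(\kappa e^{-R(\eta^2)/4}\bigr)^{|\mathcal B|}.$$

Given the channel noise outside $\mathcal A$, there are at most $L^N$ possible sequences $(r_k)_{k\in\mathcal A}$. There are at most $2^N$ sets $\mathcal B$. Since $R(\eta^2)\to\infty$ as $\eta\downarrow0$, the union bound gives an $\eta=\eta(F,L)$ with the following property: with probability at least $\frac12$, at least half of the indices in $\mathcal A$ satisfy $\bigl||G_k|-r_k\bigr|>\eta$.

Summing (18) over $\mathcal A$ yields
$$D(P_{\mathbf x}\|P_{\mathbf 0})\le\|\mathbf x\|^2-\frac{a\eta^2N}{4}+(2L+1)N.$$
For $a\ge8(2L+1)/\eta^2$, this is at most $\bigl(1-\eta^2/(8\mathsf M)\bigr)\|\mathbf x\|^2$. ∎
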